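# Selection and the Minimal ε-Optimal Stopping Time of Genetic Algorithms with Elitist Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a genetic algorithm with elitist model (EGA), string length $L$, population size $M$ and mutation probability $q$, the ε-optimal stopping time of Murthy, Bhandari and Pal is of order $q^{-L}/M$. Here selection is brought into the bound, and lower bounds are proved for every mask crossover. Let $q=\chi/L$, with $\chi$, the crossover probability $p<1$ and $\epsilon<1/2$ fixed. For proportional selection and fitness values within a factor $R$ of one another, the minimal stopping time is $((e/\chi+o(1))\ln R)^L$, provided $R\to\infty$ and $\ln(RM)=o(L)$. For tournaments of fixed size $k\ge2$, with $M\to\infty$, a run of $((e(k-1)/\chi+o(1))\ln M)^L$ iterations suffices for every fitness function. This is also necessary when $L\ln L\le M\le\exp(L^{1/4})$ and $k$ is large enough relative to $\chi$.

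## 1. Introduction

Genetic algorithms (GAs) maximize a fitness function by repeatedly applying selection, crossover and mutation to a population of strings. If the best string is preserved, an optimum is found with probability one [4]. A user must still decide how many iterations to perform.

Murthy, Bhandari and Pal [11] call $N$ an ε-optimal stopping time if, from iteration $N$ on, the expected best fitness is at least $1-\epsilon$ times the maximum. Their Theorem 5 says that an EGA holds an optimum after $n$ iterations with probability at least $1-(1-q^L)^{Mn}$. This gives the pessimistic stopping time

$$N_{pes}=\frac{\ln\epsilon}{M\ln(1-q^L)}.$$

They also treat an optimistic case, in which the best string stays within distance $d$ of the optimum, and they ask for an analysis that accounts for selection and crossover.

Stopping criteria were also derived by Aytug and Koehler [1, 2] and by Greenhalgh and Marshall [9]. For binary strings and $q\le1/2$, the best of these again has order $q^{-L}/M$. Droste, Jansen and Wegener [7] proved the corresponding bound $L^L$ for the (1+1) evolutionary algorithm, and its tightness. The work closest in method is that of Doerr [6], who obtains bounds $e^{O(L)}$ by waiting for a lucky sequence of steps. His main results concern single trajectory algorithms on weakly monotonic functions, and the GA without crossover on OneMax. I know of no earlier improvement of the base $1/q$ for the EGA on arbitrary landscapes.

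This article determines the correct base under the conditions in the abstract. For $q=\chi/L$ and polynomially bounded $R$ or $M$, the base falls from linear in $L$ to at most logarithmic. For proportional selection, the optimistic case with $q=\chi/L$ is treated as well, and $N_{pes}$ is shown to have the right base when $R\ge2^L$. Some information about selection is therefore indispensable for improving that base.

Several ideas come from elsewhere. The upper bound uses lucky sequences as in [6]. The lower bounds trace sets of positions backward in time, as does the partitioning process of population genetics [8]. The series in Lemma 3 has the form of the quasispecies distribution of Cerf and Dalmau [5], and the levels in Theorem 5 adapt the layered induction of Azar et al. [3].

Section 2 describes the algorithm, and Section 3 bounds its rate of convergence. Section 4 gives upper and lower bounds on the stopping time. Section 5 evaluates it for $q=\chi/L$.

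## 2. Basic Principles of the EGA

### 2.1. Population and genetic operators

A fitness function is a map $f:\{0,1\}^L\to(0,\infty)$, with largest value $F_1$ and smallest value $F_s$. Hamming distance is denoted by $D$. A population $Q$ is a list of $M$ strings, called its members, where $M$ is even. The largest fitness in $Q$ is $fit(Q)$. As in [11], $Q_{n+1}$ is obtained from $Q_n$ as follows.

1. **Selection.** Draw $M$ parents independently from a distribution on the members that is determined by their fitness values. Group the parents into consecutive pairs.
2. **Crossover.** Each pair, independently, is crossed with probability $p$ and otherwise copied. In a crossing, the parents exchange their bits on a random set of positions, the *mask*. Masks have a fixed distribution and are independent of everything else.
3. **Mutation.** Flip every bit independently with probability $q\in(0,1/2]$. The results are the offspring $Y_1,\dots,Y_M$.
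4. **Replacement.** If every offspring has fitness below $fit(Q_n)$, replace a worst offspring by a best member of $Q_n$.

Single point, multipoint and uniform crossover are all mask crossovers. Given $Q_n$, different pairs produce their offspring independently.

### 2.2. Genetic parameters

**Definition 1.** Let $R\ge1$. Selection has *ratio at most $R$* if, in every population, each member is drawn with probability at least $1/(RM)$, and some best member $X^+$ is drawn with probability at least $1/M$.

Proportional selection has ratio at most $F_1/F_s$. A $k$-tournament samples $k$ members uniformly with replacement and returns the fittest, breaking ties uniformly. Its ratio is at most $M^{k-1}$ for every fitness function.

Put

$$K=\frac{7R}{(1-p)^2}\quad\text{if }p<1,\qquad K=R^2M^4\quad\text{if }p=1.$$

When $p=1$ we assume $M\ge4$.

**Definition 2.** For $1\le d\le L$, the class $\mathcal C_d$ consists of the pairs $(f,Q_0)$ for which there is an optimal string $S^*$ such that

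- every string within distance $d$ of $S^*$ is strictly fitter than every string farther away, and
- some member of $Q_0$ is within distance $d$ of $S^*$.

The class $\mathcal C_L$ contains all pairs and is the pessimistic case of [11]. For $d<L$ we have the optimistic case.

## 3. Convergence of the EGA

The bound $N_{pes}$ waits for one mutation to correct all wrong bits. We let a line of descent collect the corrections over several iterations. The line must be selected, must pass through crossover intact, and must escape replacement. Write

$$\operatorname{mut}(X,S)=q^{D(X,S)}(1-q)^{L-D(X,S)}.$$

**Lemma 1.** *Let selection have ratio at most $R$, and let $X$ be a member of the current population. One can mark at most one offspring so that, for every string $S$,*

$$\Pr(\text{the marked offspring is }S)\ge \operatorname{mut}(X,S)/K,$$

$$\Pr(\text{the marked offspring is }S\text{ and no replacement occurs})\ge(1-q)^L\operatorname{mut}(X,S)/K.$$

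*If $X=X^+$, then $K$ may be replaced by $K/R$.*

**Proof:** Let $p<1$. Let $E_1$ be the event that some uncrossed pair has first parent $X$, and $E_2$ the event that some uncrossed pair has second parent $X^+$. Since $1-e^{-x/2}\ge(1-e^{-1/2})x$ on $[0,1]$,

$$\Pr(E_1)\ge(1-e^{-1/2})\frac{1-p}{R},\qquad \Pr(E_2)\ge(1-e^{-1/2})(1-p).$$

Consider, for all pairs, the indicators of "uncrossed", "first parent is $X$" and "second parent is $X^+$". They are independent, and both events are increasing in them. By Harris's inequality such events are positively correlated. As $(1-e^{-1/2})^2>1/7$, we get $\Pr(E_1\cap E_2)\ge1/K$.

If $p=1$, use instead the event that the first pair is $(X,X)$ and the second is $(X^+,X^+)$. It also has probability at least $1/K$. For $X=X^+$, both estimates improve to $R/K$.

On the chosen event, two different children are copies of $X$ and of $X^+$ before mutation. Choose two such children before mutation is performed, and mark the copy of $X$. It becomes $S$ with probability $\operatorname{mut}(X,S)$. Independently, the copy of $X^+$ stays unchanged with probability $(1-q)^L$, and this prevents replacement. □

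Let $q_t=\frac12(1-(1-2q)^t)$ be the probability that $t$ successive mutations change a given bit.

**Theorem 1.** *Let $(f,Q_0)\in\mathcal C_d$, and let selection have ratio at most $R$. For all integers $t\ge1$ and $n\ge0$,*

$$\Pr(fit(Q_n)=F_1)\ge1-(1-P_t)^{\lfloor n/t\rfloor},$$

*where*

$$P_t=RK^{-t}(1-q)^{L(t-1)}\,q_t^{\,d}(1-q_t)^{L-d}.\tag{1}$$

**Proof:** The best fitness never decreases. Hence, at the start of any block of $t$ iterations, the member $S_0=X^+$ is at some distance $d'\le d$ from $S^*$.

Apply Lemma 1 to $S_0$, then to its marked offspring, and so on, requiring that no replacement occur in the first $t-1$ iterations. The probability that this succeeds with marked strings $S_1,\dots,S_t$ is at least

$$RK^{-t}(1-q)^{L(t-1)}\prod_{i=1}^t\operatorname{mut}(S_{i-1},S_i).$$

Different sequences give disjoint events. Fix $S_t=S^*$ and sum over the intermediate strings. The products sum to $q_t^{d'}(1-q_t)^{L-d'}$, which is at least $q_t^d(1-q_t)^{L-d}$ because $q_t\le1/2$.

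Thus each block produces an optimum with probability at least $P_t$, whatever happened earlier. From then on the best fitness is $F_1$. □

## 4. Optimal Stopping Time

### 4.1. Foundation

**Definition 3** [11]. Let $0<\epsilon<1$. A positive integer $N$ is an *ε-optimal stopping time* for a class of pairs $(f,Q_0)$ if $\mathbb E\,fit(Q_n)\ge(1-\epsilon)F_1$ for every pair in the class and every $n\ge N$. The least such $N$ is the *minimal* ε-optimal stopping time.

By Theorem 1, for every $t\ge1$, the number

$$t\left\lceil P_t^{-1}\ln(1/\epsilon)\right\rceil\tag{2}$$

is an ε-optimal stopping time for the pairs covered by that theorem. We shall study two minimal stopping times:

- $N_{pr}(R,d)$, for proportional selection and the pairs in $\mathcal C_d$ with $F_1/F_s\le R$;
- $N_{to}(k)$, for $k$-tournament selection and all pairs.

They will be estimated through the function

$$G_d(x)=\min_{t\in\{1,2,\dots\}}\frac{x^{t-1}}{(tq)^d},\qquad x>1.$$

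**Lemma 2.** *The minimum is attained at some $t\le\lceil d/\ln x\rceil$. Moreover:*

*(a)* $\displaystyle \frac1x\Big(\frac{e\ln x}{qd}\Big)^d\le G_d(x)\le\Big(\frac{e\ln x}{qd}\Big)^d$.

*(b)* $G_d(x)\le G_d(cx)\le c^{d/\ln x}G_d(x)$ *for $c\ge1$.*

*(c)* $G_d(x)\le x(2q)^{-d}$, *and $G_d(x)=q^{-d}$ when $x\ge2^d$.*

**Proof:** On the positive reals, $x^t(tq)^{-d}$ decreases up to $t=d/\ln x$ and increases afterwards. Its least value is $(e\ln x/(qd))^d$. This proves the first assertion and the lower bound in (a). For the upper bound take $t=\lceil d/\ln x\rceil$. In (b), the first inequality is immediate, and the second follows by using the minimizer for $x$. For (c), take $t=2$ for the inequality and use $2^{t-1}\ge t$ for the equality. □

### 4.2. Upper bound for the stopping time

**Theorem 2.** *Put*

$$\beta=\frac12+\frac{\ln K}{2qL},\qquad B=\frac{2(1+\beta)^{1+\beta}}{\beta^\beta}.$$

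*Then*

$$N_{sel}=L\left\lceil\frac KR\,B^L\ln\frac1\epsilon\right\rceil$$

*is an ε-optimal stopping time for all initial populations and all fitness functions for which selection has ratio at most $R$. Furthermore,*

$$B\le e\Big(2+\frac{\ln K}{qL}\Big).\tag{3}$$

**Proof:** Let $u=\beta/(1+\beta)$, and let $t$ be the least positive integer with $(1-2q)^t\le u$. Then $q_t\ge(1-u)/2$ and $(1-2q)^{t-1}>u$. Since $1-2q$ is at most $e^{-2q}$ and at most $(1-q)^2$,

$$K^{-(t-1)}\ge u^{\ln K/(2q)},\qquad(1-q)^{L(t-1)}\ge u^{L/2}.$$

So (1), with $d=L$, gives

$$P_t\ge\frac RK\Big(\frac{u^\beta(1-u)}2\Big)^L=\frac RK\,B^{-L}.$$

Also

$$t-1<\frac{\ln(1+1/\beta)}{2q}\le\frac{L}{qL+\ln K}<L,$$

so $t\le L$. Now use (2). Finally, concavity of the logarithm gives

$$\ln(B/2)-1=\int_\beta^{\beta+1}\ln x\,dx\le\ln(\beta+\tfrac12),$$

which is (3). □

**Remarks:**

1. For tournament selection, $N_{sel}$ requires no knowledge of the fitness function.
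2. If $q$ is fixed and $\ln K=o(L)$, then $N_{sel}=(3\sqrt3+o(1))^L$. For $q=0.001$, the base falls from $1000$ to less than $5.2$.
3. If $q=\chi/L$, with $\chi$, $R$ and $p<1$ fixed, then $N_{sel}=e^{O(L)}$ for every population size.

### 4.3. Fitness functions with a trap

A lower bound must exclude the possibility that crossover assembles the optimum cheaply from pieces found on different lines of descent. We therefore estimate the joint occurrence of such pieces.

Identify a string with the set of positions of its ones. In this subsection the EGA starts from $M$ copies of the zero string $\mathbf 0$, and runs on a function $g$ whose unique maximum is $\mathbf 0$. Every population then contains $\mathbf 0$, and replacement inserts no other string. Write $\mathbb E_n$ and $\Pr_n$ for conditioning on $Q_0,\dots,Q_n$.

A *demand* is a list $\mathbf A=(A_1,\dots,A_b)$ of disjoint nonempty sets of positions, where $0\le b\le M$. Its size is $|\mathbf A|=\sum_r|A_r|$. Let $\sigma_n(A)$ be the probability that a parent drawn from $Q_n$ contains $A$, and put

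$$\Pi_n(\mathbf A)=\prod_{r=1}^b\sigma_n(A_r).$$

For $I\in\{1,\dots,M\}^b$, let $H_I$ be the event that the offspring of $Q_n$ satisfy $Y_{I_r}\supseteq A_r$ for all $r$. A pair is *untouched* by $I$ if it produces none of the $Y_{I_r}$. Under $\Pr_n$, the event $H_I$ is independent of all that happens in the untouched pairs.

Every nonzero member of $Q_{n+1}$ is an offspring. So, if each member of $Q_{n+1}$ containing $A_r$ has selection probability at most $\gamma_r/M$, then

$$\Pi_{n+1}(\mathbf A)\le\gamma_1\cdots\gamma_b\;M^{-b}\sum_I\mathbf 1_{H_I}.\tag{4}$$

The factors $\gamma_r$ are random and may be large in unusual populations. The weights in the next lemma compensate for this.

**Lemma 3.** *Let $0<\alpha<1/2$, let $j_0\ge0$ be an integer, and let $w_n\in[0,W]$ be determined by $Q_0,\dots,Q_n$. Suppose that for each demand with $|\mathbf A|>j_0$ there are nonrandom numbers $\psi(I)\ge0$, with average at most $\alpha$, such that for all $n$*

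$$\mathbb E_n[w_{n+1}\Pi_{n+1}(\mathbf A)]\le w_n\,M^{-b}\sum_I\psi(I)\Pr\nolimits_n(H_I).\tag{5}$$

*Put $\Gamma=W$ if $j_0=0$, and $\Gamma=W/(\alpha q^{j_0})$ otherwise. Then, for every offspring $Y_i$ of $Q_n$ and every set $S$ of $d\ge1$ positions,*

$$\mathbb E[w_n\mathbf 1_{\{Y_i\supseteq S\}}]\le\frac{2\Gamma}{G_d(1/(2\alpha))}.$$

**Proof:** Let $c_j=\sum_{t\ge0}\alpha^t(tq)^j$, with $0^0=1$. The binomial theorem gives

$$\sum_{i=0}^j\binom ji q^ic_{j-i}=\frac{c_j}\alpha\qquad(j\ge1).$$

We prove by induction on $n$ that every demand satisfies

$$\mathbb E[w_n\Pi_n(\mathbf A)]\le\Gamma c_{|\mathbf A|}.\tag{6}$$

For $|\mathbf A|\le j_0$ this holds at all times, because the left side is at most $W$, while $c_0\ge1$ and $c_j\ge\alpha q^j$. For $n=0$ and $|\mathbf A|>0$, the left side is zero.

Assume (6) at time $n$. Fix a demand of size $j\ge1$ and a vector $I$. Each demanded position is demanded in exactly one offspring. Let $\Phi$ be the set of demanded positions that are flipped in that offspring. Any given set of $i$ positions equals $\Phi$ with probability at most $q^i$.

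Condition on $\Phi$ and on the masks, taking the mask of an uncrossed pair to be empty. For $H_I$ to occur, each of the other $j-i$ positions must be a one in the parent that supplies it. Grouping these positions by parent gives a demand $\mathbf A'$ of size $j-i$, which does not depend on $Q_0,\dots,Q_n$. The parents are independent draws, so they meet this requirement with probability $\Pi_n(\mathbf A')$. Therefore

$$\mathbb E[w_n\mathbf 1_{H_I}]\le\Gamma\sum_{i=0}^j\binom jiq^ic_{j-i}=\Gamma c_j/\alpha.\tag{7}$$

Taking expectations in (5) and using (7) proves (6) at time $n+1$.

Finally, apply (7) to the demand $(S)$, and observe that

$$\frac{c_d}\alpha=\sum_{t\ge1}2^{-(t-1)}(2\alpha)^{t-1}(tq)^d\le\frac2{G_d(1/(2\alpha))}.\qquad\square$$

### 4.4. Lower bound for proportional selection

Let $\kappa=(1-p)(1-q)^L$ be the probability that a given child undergoes neither crossover nor mutation.

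**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $p<1$, $0<\epsilon<1/2$, $1\le d\le L$ and $R>C/\kappa^2$. Then, for every even $M$ and every mask crossover,*

$$\frac{1-2\epsilon}{2M^2}\,G_d\Big(\frac{\kappa^2R}{C}\Big)\le N_{pr}(R,d)\le d\left\lceil\frac7{\kappa^2}\,G_d\Big(\frac{7R}{\kappa^2}\Big)\ln\frac1\epsilon\right\rceil.$$

**Proof:** *Upper bound.* Considering exactly one flip and no flip gives $q_t\ge tq(1-q)^t$ and $1-q_t\ge(1-q)^t$. With $x=7R/\kappa^2$, formula (1) yields

$$P_t\ge\frac{\kappa^2}7\,x^{-(t-1)}(tq)^d.$$

Use (2) with the minimizer of Lemma 2, which is at most $d$ since $x>e$.

*The trap.* We shall have $C\ge4$, so $R\ge4$. Let $S^*$ have $d$ ones. Put $f(S^*)=R$ and $f(\mathbf 0)=R/2$. Give fitness $1+1/M$ to all other strings within distance $d$ of $S^*$, and fitness $1$ to the rest. Let $Q_0$ consist of copies of $\mathbf 0$. Then $(f,Q_0)\in\mathcal C_d$ and $F_1/F_s\le R$.

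Let $\tau$ be the first iteration that produces $S^*$. Since $\mathbb E\,fit(Q_n)\le\frac R2(1+\Pr(\tau\le n))$, every ε-optimal stopping time $N$ satisfies

$$\Pr(\tau\le N)\ge1-2\epsilon.\tag{8}$$

Let $g$ agree with $f$, except that $g(S^*)=1+1/M$. The runs on $f$ and $g$ agree until $S^*$ is produced, so we may estimate $\tau$ in the run on $g$.

*The weight.* Let $Z_n\ge1$ be the number of copies of $\mathbf 0$ in $Q_n$, and put $w_n=M/Z_n\in[1,M]$. The total fitness $T_n$ of $Q_n$ satisfies

$$\max(M+1,\;Z_nR/2)\le T_n\le Z_nR/2+M.$$

Hence a nonzero member is drawn with probability at most

$$\frac{1+1/M}{T_n}\le\frac1M\min\Big(1,\frac{3w_n}R\Big),\tag{9}$$

and a parent equals $\mathbf 0$ with probability at least $R/(R+2w_n)$.

*Verification of (5).* Fix a demand with $b\ge1$ and a vector $I$. Let $U$ be the number of untouched pairs, and put $\mu=M/(U+1)\ge1$. Let $\xi$ count the untouched pairs whose first offspring is $\mathbf 0$. Under $\Pr_n$, it is independent of $H_I$ and binomial with parameters $U$ and

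$$\pi\ge\frac{\kappa R}{R+2w_n}.$$

Put $v=M/\max(1,\xi)$, so that $w_{n+1}\le v$. By (9) we may take $\gamma_r=\min(1,3w_{n+1}/R)$ in (4), and then

$$w_{n+1}\gamma_1\cdots\gamma_b\le\min(v,\,3v^2/R).$$

We have $\max(1,\xi)^2\ge(\xi+1)(\xi+2)/6$. Summing the binomial probabilities gives

$$\mathbb E_n\frac1{(\xi+1)(\xi+2)}\le\frac1{(U+1)(U+2)\pi^2}.$$

Thus $\mathbb E_nv^2\le6\mu^2/\pi^2$. There are two cases.

- If $w_n\le R$, then $\pi\ge\kappa/3$, so $\mathbb E_n[3v^2/R]\le162\mu^2/(\kappa^2R)$.
- If $w_n>R$, then $\pi\ge\kappa R/(3w_n)$, so $\mathbb E_nv\le3\sqrt6\,\mu w_n/(\kappa R)$.

In both cases $\mathbb E_n\min(v,3v^2/R)\le w_n\psi(I)$, where $\psi(I)=162\mu^2/(\kappa^2R)$. Together with (4) and the independence of $v$ and $H_I$, this gives (5).

*The average of $\psi$.* Let $I$ be uniform and put $m=M/2$. If $m=1$, then $\mu\le2$. If $m\ge2$, then $b\le2m$ gives

$$\mathbb EU=m(1-1/m)^b\ge m/16.$$

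Changing one coordinate of $I$ changes $U$ by at most one. The bounded differences inequality [10] therefore gives $\Pr(U\le\mathbb EU-s)\le e^{-2s^2/b}$. With $s=m/32$,

$$\mathbb E\mu^2\le64^2+4m^2e^{-m/1024}\le C_0$$

for an absolute constant $C_0$. Put $C=324C_0$. The average of $\psi$ is then at most $\alpha=C/(2\kappa^2R)<1/2$.

Lemma 3 applies with $j_0=0$ and $W=M$. Since $w_n\ge1$, a union bound over $NM$ offspring gives

$$\Pr(\tau\le N)\le\frac{2NM^2}{G_d(\kappa^2R/C)}.$$

Comparison with (8) completes the proof. □

## 5. Mutation Probability χ/L and the Minimal Stopping Time

Throughout this section $q=\chi/L$ and $L\to\infty$, while $\chi>0$, $p<1$ and $\epsilon\in(0,1/2)$ are fixed. All estimates are uniform over mask crossovers.

### 5.1. Proportional selection

**Theorem 4.** *Let $d\le L$, $d\to\infty$, $R\to\infty$ and $\ln M=o(d)$. Then*

$$N_{pr}(R,d)=G_d(R)\,e^{o(d)}.$$

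*If also $\ln R=o(d)$, then*

$$N_{pr}(R,d)=\Big((1+o(1))\,\frac{eL\ln R}{\chi d}\Big)^d.$$

**Proof:** Here $\kappa\to(1-p)e^{-\chi}>0$. By Lemma 2(b), changing $R$ by a bounded factor changes $\ln G_d(R)$ by $O(d/\ln R)=o(d)$. The other factors in Theorem 3 are $e^{o(d)}$. The minimizer for $G_d(R)$ satisfies $tq\le\chi/L+\chi/\ln R\to0$, so $G_d(R)\ge1$ eventually and rounding has no effect on the estimate. The second formula follows from Lemma 2(a). □

**Remarks:**

1. Take $d=L$ in Theorem 4 and use Lemma 2(c). If $R\ge2^L$, then $N_{pes}$ is correct up to a factor $e^{o(L)}$. If $R\le(2-\delta)^L$ for a fixed $\delta\in(0,1)$, then $N_{pes}$ is too large by at least an exponential factor.
2. At $q=\chi/L$, the optimistic estimate (17) of [11] has order $q^{-d}/M$. When $\ln R=o(d)$, Theorem 4 lowers it by the factor $((1+o(1))d/(e\ln R))^d$.

### 5.2. Tournament selection

For the lower bound, selection has to be strong enough to hold the population near a trap.

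**Assumption (T).** There is $y\in(0,1)$ with $ky^{k-1}<1$ and $e^{-\chi}(1-y^k)^2>1-y$.

For each $\chi$, this holds for all large $k$: take any $y\in(1-e^{-\chi},1)$. It holds for all $k\ge2$ when $\chi\le1/6$, with $y=1/3$. It holds for all $k\ge7$ when $\chi=1$, with $y=0.7$.

**Theorem 5.** *Let $k\ge2$ be fixed and $M\to\infty$. Then*

$$N_{to}(k)\le\Big((1+o(1))\,\frac{e(k-1)\ln M}{\chi}\Big)^L.$$

*If (T) holds and $L\ln L\le M\le\exp(L^{1/4})$, then*

$$N_{to}(k)=\Big((1+o(1))\,\frac{e(k-1)\ln M}{\chi}\Big)^L.$$

**Proof:** The upper bound is Theorem 2 with $R=M^{k-1}$.

For the lower bound, put $g(S)=L+1-|S|$. Let $f$ agree with $g$, except that the all-ones string $S^*$ has fitness $2L+2$. Start from copies of $\mathbf 0$. As before, (8) holds and we may use the run on $g$. Below, $L$ is large, and positive constants $c,\delta$ depend only on $k,\chi,y$.

Let $\nu_n(h)$ be the fraction of members of $Q_n$ with at least $h$ ones. A parent has at least $h$ ones with probability $\nu_n(h)^k$. A particular member with at least $h$ ones wins only if all its opponents have at least $h$ ones. So in (4) we may take

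$$\gamma_r=k\,\nu_{n+1}(|A_r|)^{k-1}.\tag{10}$$

*Levels.* Put $\lambda=\ln M$ and $\theta=ky^{k-1}<1$. Since $k\ge2$, we can fix $a>2$ with $ay^{k-1}<1$. Define

$$y_0=y,\quad y_{i+1}=\max(ay_i^k,\;\lambda^3/M),\qquad h_0=1,\quad h_{i+1}=2h_i+\lceil\lambda\rceil.$$

Let $J$ be the first index with $y_J=\lambda^3/M$. For $i<J$,

$$M^{1-k}<ay_i^{k-1}=(ay^{k-1})^{k^i}.$$

Hence $k^J=O(\lambda)$, which gives $J=O(\ln\lambda)$ and $h_J=O(\lambda^2)$.

Say that level $i\in\{0,\dots,J\}$ *holds* in $Q_n$ if $\nu_n(h_i)\le y_i$. Let $\ell_n$ be the first level that fails, with $\ell_n=J+1$ if all hold.

Suppose $\ell_n\ge1$. We claim that, for $0\le i\le\min(\ell_n,J)$, every offspring $Y$ satisfies

$$\Pr\nolimits_n(|Y|\ge h_i)\le(1-2\delta)y_i.\tag{11}$$

For $i=0$, this follows from (T), because $Y=\mathbf 0$ with probability at least $(1-q)^L(1-y^k)^2$. For $i\ge1$, the event requires a parent with at least $h_{i-1}$ ones, or at least $\lceil\lambda\rceil$ flips. Level $i-1$ holds, so its probability is at most

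$$2y_{i-1}^k+\frac{\chi^{\lceil\lambda\rceil}}{\lceil\lambda\rceil!}\le\frac2a\,y_i+\frac1M\le\Big(\frac2a+\lambda^{-3}\Big)y_i.$$

This proves (11).

*Concentration.* Put $W=M^{kJ}$, and let $b_0$ be the least integer with $\theta^{b_0}W\le M^{-k}$. Then $b_0=O(\lambda\ln\lambda)=o(\lambda^3)$.

Still assuming $\ell_n\ge1$, fix a vector $I$ of length $b<b_0$. Let $E_I$ be the event that, for some $i\le\min(\ell_n,J)$, the untouched pairs produce more than $(1-\delta)y_iM$ offspring with at least $h_i$ ones. The first offspring of these pairs are independent, and so are the second offspring. Applying Chernoff's bound to each family, with (11) and $y_iM\ge\lambda^3$, gives

$$\Pr\nolimits_n(E_I)\le2(J+1)e^{-c\lambda^3}\le M^{-k}/W.\tag{12}$$

Under $\Pr_n$, the event $E_I$ is independent of $H_I$. The touched pairs contribute at most $2b_0\le\delta y_iM$ offspring, and replacement cannot raise any of these counts. Consequently

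$$\ell_{n+1}\ge\min(\ell_n+1,\,J+1)\quad\text{outside }E_I.\tag{13}$$

The same Chernoff bound, applied to all pairs at level $0$, gives

$$\Pr\nolimits_n(\ell_{n+1}=0)\le2e^{-cM}.\tag{14}$$

*Verification of (5).* Put

$$w_n=M^{k(J+1-\ell_n)}\quad\text{if }\ell_0,\dots,\ell_n\ge1,$$

and $w_n=0$ otherwise. Nonzero weights lie in $[1,W]$. Put

$$j_0=b_0h_J,\qquad\alpha=2k(\lambda^3/M)^{k-1}.$$

Take a demand with $|\mathbf A|>j_0$, fix $I$, and write $V=w_{n+1}\gamma_1\cdots\gamma_b$. If $w_n=0$, then $V=0$, so suppose $w_n\ge1$. Whenever $w_{n+1}>0$, level $0$ holds in $Q_{n+1}$, and (10) gives $\gamma_r\le\theta$ for all $r$. Thus $V\le\theta^bw_{n+1}\le W$. There are three cases.

- If $b\ge b_0$, then $V\le\theta^{b_0}W\le M^{-k}$.
- If $b<b_0$ and $\ell_n\le J$, then outside $E_I$ we have $V\le w_{n+1}\le M^{-k}w_n$, by (13).
- If $b<b_0$ and $\ell_n=J+1$, then outside $E_I$ all levels hold in $Q_{n+1}$, and $w_{n+1}=1$. Some $A_r$ has at least $h_J$ elements, since $|\mathbf A|>b_0h_J$. So (10) gives $V\le k(\lambda^3/M)^{k-1}=\alpha/2$.

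In the last two cases, (12) and independence show that $E_I$ contributes at most $M^{-k}\Pr_n(H_I)$ to $\mathbb E_n[V\mathbf 1_{H_I}]$. Since $M^{-k}\le\alpha/2$, in every case

$$\mathbb E_n[V\mathbf 1_{H_I}]\le\alpha w_n\Pr\nolimits_n(H_I).$$

By (4), condition (5) holds with $\psi\equiv\alpha$.

*Conclusion.* We have $w_n\ge1$ until level $0$ first fails. Lemma 3 and (14) give

$$\Pr(\tau\le N)\le N\Big(2e^{-cM}+\frac{2M\Gamma}{G_L(1/(2\alpha))}\Big).\tag{15}$$

Because $\lambda\le L^{1/4}$,

$$\ln(M\Gamma)=O(\lambda^3\ln\lambda\,\ln L)=o(L).$$

Also $\ln(1/(2\alpha))=(k-1)\lambda-O(\ln\lambda)=o(L)$. By Lemma 2(a),

$$G_L(1/(2\alpha))=\big((1+o(1))\,e(k-1)\lambda/\chi\big)^L=e^{O(L\ln\lambda)}.$$

Finally, $M\ge L\ln L$ implies $M/(L\ln\lambda)\to\infty$, so the first term in (15) is negligible beside the second. Comparison with (8) proves the lower bound. □

**Remark:** In [11], the number $MN_{pes}$ of strings to be searched does not depend on $M$. The minimal stopping time behaves differently. Under (T), if $M$ and $M^2$ both lie in the range of Theorem 5, squaring the population size multiplies $N_{to}(k)$ by $2^{L+o(L)}$.

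## 6. Conclusions and Discussion

The stopping time of an EGA depends on how rarely selection picks a poor string. In the settings of Theorems 4 and 5, keeping a poor line of descent alive costs a factor of about $R$ per iteration, while $t$ iterations raise the chance of correcting a bit from $q$ to about $tq$. The best balance between these effects determines the minimal stopping time up to a subexponential factor. No mask crossover with fixed $p<1$ changes its base.

The gain is already visible for the values $L=80$, $M=100$ and $\epsilon=1/e$ used in [11]. Take $p=1/2$ and binary tournaments, so that $R=100$ and $K=2800$. The following stopping times are valid for every fitness function.

| $q$ | $N_{pes}$ | $t$ | Stopping time (2) |
|---|---|---|---|
| $0.1$ | about $10^{78}$ | 3 | below $2\cdot10^{65}$ |
| $0.01$ | about $10^{158}$ | 8 | below $2\cdot10^{119}$ |
| $0.001$ | about $10^{238}$ | 10 | below $2\cdot10^{194}$ |

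These numbers still exceed $2^L$. In the pessimistic settings of Theorems 4 and 5, the lower bounds show that this is unavoidable for large $L$.

Theorem 2 also covers $p=1$, constant $q$, and tournaments outside the conditions of the lower bound in Theorem 5. The exact base in those cases is not determined here. Nor is any improvement claimed for the optimistic case when $q$ is tuned to $d/L$.
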